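# Operator-valued Kernels with Nonnegative Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask which operator-valued kernels remain nonnegative when their values are raised to every integer power, as polynomial and Gaussian constructions require. A building rule of Kadri et al. (2016) implies that all of them do. This is false, but the kernels that do are far from being commutative. We introduce *flag kernels*, built from nested subspaces that move with the input. They are closed under sums and products, and they realize every continuous field of compact output covariances. Conversely, we prove that an analytic kernel $K$ with nonnegative powers is triangular: $K(x,z)$ preserves every upper spectral subspace of $K(x,x)$. For continuous kernels, the same holds near the diagonal at every spectral gap. Finally, for trace-class kernels with simple eigenvalues on a compact input space, we show that flag kernels are the only examples, up to spectral truncation and a scalar factor.

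## 1. Introduction

In this paper, we study the pointwise powers of an operator-valued kernel. Each value $K(x,z)$ is an operator on a space $\mathcal Y$ of response functions, so $K(x,z)^m$ and $\exp K(x,z)$ make sense. We want to know when they are again kernels.

For scalar kernels they always are, by the Schur product theorem, and this is how polynomial and Gaussian kernels are obtained from an inner product. To carry these constructions over to functional responses, Kadri et al. (2016, Theorem 3(ii)) state the following rule.

> **(R)** If $H$ and $G$ are nonnegative kernels and $H(x,z)G(x,z)=G(x,z)H(x,z)$ for all $x,z$, then $HG$ is nonnegative.

An operator commutes with its own powers, so (R) would make every power of every nonnegative kernel nonnegative. We will see that (R) fails on two points. It does hold if every value of $H$ commutes with every value of $G$. For powers, however, this stronger hypothesis requires all values of $K$ to commute, and the principal components of the output covariance $K(x,x)$ then cannot vary with $x$.

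This leaves a question. Are there kernels whose principal components move with the input and whose powers are all nonnegative, and if so, what are they? We construct a large family of such kernels and prove that its structure is forced.

The paper is organized as follows. Section 2 relates the question to earlier work and lists our contributions, and Section 3 fixes notation. Section 4 introduces flag kernels. Section 5 proves the converse results and draws their consequences for kernel design. Technical proofs are given in the appendices.

## 2. The Interplay of Kernel Design and Block Schur Products

On a finite sample, the product of two kernels is the blockwise product of their kernel matrices. Positivity of this product has been established under full commutation by Choudhury (1990), Günther and Klotz (2012), and Neeb and Ólafsson (2016, Lemma A.6). Guillot et al. (2014) determined the real powers that preserve positivity when all blocks commute. They also showed that no positive power other than the first preserves it for all noncommuting blocks. The next example uses the mechanism of their Lemma 4.2.

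**Example 1** *(Failure of the rule (R))* Let $\mathcal X=\{1,2\}$, $\mathcal Y=\mathbb R^2$, and
$$K(1,1)=\begin{pmatrix}5&1\\1&2\end{pmatrix},\qquad K(2,2)=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad K(1,2)=K(2,1)=2I.$$
The Schur complements in the kernel matrices of $K$ and $K^2$ are
$$K(1,1)-4K(2,2)^{-1}=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad K(1,1)^2-16K(2,2)^{-2}=\begin{pmatrix}10&7\\7&4\end{pmatrix}.$$
The first is positive and the second has determinant $-9$. So $K$ is nonnegative and $K^2$ is not.

The argument given for (R) computes the entrywise product of the kernel matrices in an orthonormal basis, which differs from their blockwise product. The learning algorithm and generalization bounds of Kadri et al. do not depend on (R).

Other work on noncommuting values changes the operation. Gesztesy and Pang (2017) use entrywise exponentials, Hashimoto et al. (2024) modify their product kernels to make them positive, and Kojin et al. (2026) compose completely positive kernels. We keep the ordinary operator product, for which we know of no earlier structure theory beyond the commuting case. Our contributions are the following:

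- we construct noncommutative families of kernels that are closed under products, with arbitrary compact output covariances (Theorems 1 and 2);
- we prove that nonnegativity of all powers forces triangularity, in any dimension and with no compactness assumption (Theorems 3 and 4);
- we classify trace-class kernels with nonnegative powers and simple eigenvalues, up to truncation and a scalar factor (Theorem 5);
- we show that the usual building schemes give no noncommutative analytic examples (Corollary 2), and that (R) cannot be rescued for moving principal components by restricting only one factor (Theorem 6).

Three ingredients have classical ancestors. The elementary kernels of Section 4.1 are the transition density matrices of Slater determinants (Löwdin, 1955), and their scalar companions are the determinant kernels used by Wolf and Shashua (2003). Recovering spectral subspaces from inequalities between high powers is the idea behind the spectral order of Olson (1971). Lemma 3 is an elementary analogue, for continuous kernels, of the quotient theorems of Quillen (1968) and Catlin and D'Angelo (1997).

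## 3. Notations and Conventions

The output space $\mathcal Y$ is a separable Hilbert space, for example $L^2(\Omega_y)$, and $\mathcal L(\mathcal Y)$ is its algebra of bounded operators. We work over $\mathbb C$, complexifying real spaces when necessary; our constructions give real kernels from real data. Inner products are linear in the first argument, and $u\otimes v$ is the operator $y\mapsto\langle y,v\rangle u$. Products of kernels are pointwise. Continuity and analyticity refer to the operator norm unless stated otherwise.

**Definition 1** *(nonnegative and power-nonnegative kernels)* A kernel $K:\mathcal X\times\mathcal X\to\mathcal L(\mathcal Y)$ is

(i) *nonnegative* if $K(z,x)=K(x,z)^*$ and $\sum_{i,k}\langle K(x_i,x_k)u_k,u_i\rangle\ge0$ for all finite families $(x_i,u_i)$;

(ii) *power-nonnegative* if $K^m$ is nonnegative for every integer $m\ge1$.

Kadri et al. write the two arguments in the opposite order, which has no effect on products. Nonnegativity is preserved by sums, pointwise limits, and multiplication by a nonnegative scalar kernel or its complex conjugate. A nonnegative kernel satisfies
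$$|\langle K(z,x)v,u\rangle|^2\le\langle K(x,x)v,v\rangle\,\langle K(z,z)u,u\rangle. \tag{1}$$
For scalar kernels, $k\succeq k'$ means that $k-k'$ is a nonnegative kernel.

**Definition 2** *(upper spectral subspaces)* For a nonnegative kernel $K$ and $t\ge0$, we denote by $\mathcal E_t(x)$ the spectral subspace of $K(x,x)$ for the interval $(t,\infty)$.

**Definition 3** *(weight)* A *weight* is a continuous nonnegative scalar kernel $g$ with $g(x,x)=1$ for all $x$.

## 4. Flag Kernels for Functional Data

### 4.1 Building Scheme

A *frame* is a finite or infinite sequence of arbitrary maps $v_j:\mathcal X\to\mathcal Y$. Let $V_j(x):\mathbb C^j\to\mathcal Y$ have columns $v_1(x),\dots,v_j(x)$, and let $\mathcal F_j(x)$ be its range. The nested subspaces $\mathcal F_1(x)\subset\mathcal F_2(x)\subset\cdots$ form the *flag* at $x$. With $M_j=V_j(z)^*V_j(x)$, we set
$$D_j(x,z)=\det M_j,\qquad \Gamma_j(x,z)=V_j(x)\,\operatorname{adj}(M_j)\,V_j(z)^*,$$
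where $\operatorname{adj}$ denotes the adjugate matrix. When $D_j(x,z)\ne0$, the operator $Q_j=\Gamma_j/D_j$ is the projection onto $\mathcal F_j(x)$ along $\mathcal F_j(z)^\perp$.

**Lemma 1** *The kernels $D_j$ and $\Gamma_j$ are nonnegative, and*
$$\Gamma_i\Gamma_j=\Gamma_j\Gamma_i=D_j\Gamma_i\qquad(i\le j). \tag{2}$$

**Proof:** In the exterior power $\Lambda^j\mathcal Y$,
$$D_j(x,z)=\langle v_1(x)\wedge\dots\wedge v_j(x),\ v_1(z)\wedge\dots\wedge v_j(z)\rangle,$$
so $D_j$ is nonnegative. Let $\omega_a(x)$ be the same wedge product with $v_a(x)$ omitted. The cofactor formula gives $\operatorname{adj}(M_j)_{ab}=(-1)^{a+b}\langle\omega_a(x),\omega_b(z)\rangle$. Hence
$$\langle\Gamma_j(x,z)u',u\rangle=\langle\Phi(x,u),\Phi(z,u')\rangle,\qquad \Phi(x,u)=\sum_{a=1}^j(-1)^a\langle v_a(x),u\rangle\,\omega_a(x),$$
and $\Gamma_j$ is nonnegative.

From $\operatorname{adj}(M_j)M_j=M_j\operatorname{adj}(M_j)=D_jI$ we get $\Gamma_jV_j(x)=D_jV_j(x)$ and $V_j(z)^*\Gamma_j=D_jV_j(z)^*$. For $i\le j$, the columns of $V_i$ are among those of $V_j$, and (2) follows. ∎

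Identity (2) concerns values at one and the same pair $(x,z)$. Values at different pairs do not commute in general.

**Definition 4** *(flag kernel)* A *flag kernel* for the frame $(v_j)$ is a kernel
$$K=c_0I+\sum_{j\ge1}c_j\Gamma_j,$$
where the $c_j$ are nonnegative scalar kernels and $\sum_{j\ge1}c_j(x,x)D_j(x,x)<\infty$ for every $x$.

By (2), $\|\Gamma_j(x,x)\|\le D_j(x,x)$. Together with (1), this shows that the series converges absolutely in norm.

### 4.2 Combinations of Flag Kernels

**Theorem 1** *(Product rule for flag kernels) The flag kernels of a given frame are nonnegative, commute pointwise, and are closed under sums and products. In particular, every flag kernel $K$ is power-nonnegative, and $\exp(tK)$ is nonnegative for all $t\ge0$.*

**Proof:** Nonnegativity follows from Lemma 1, pointwise commutation follows from (2), and closure under sums is clear. Let $K$ and $K'$ have coefficients $c_j$ and $c_j'$. The scalar kernels
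$$b_j=c_0+\sum_{i\ge j}c_iD_i,\qquad b_j'=c_0'+\sum_{i\ge j}c_i'D_i$$
are nonnegative. Expanding the product with (2) gives
$$KK'=c_0c_0'\,I+\sum_{j\ge1}\big(c_jb_j'+c_j'b_{j+1}\big)\Gamma_j .$$
Each coefficient is a nonnegative scalar kernel. The summability condition holds because $b_j(x,x)\le b_1(x,x)$ and $b_j'(x,x)\le b_1'(x,x)$. The last assertion follows from the exponential series. ∎

### 4.3 Examples of Flag Kernels

**Example 2** *(Polynomial and Gaussian kernels on multiple functional data)* Let $\mathcal Y$ be a real $L^2$ space and $\mathcal X=\mathcal Y^p$, and take the input curves as the frame, $v_j(x)=x_j$. Then $\Gamma_1(x,z)=x_1\otimes z_1$ and
$$\Gamma_2(x,z)=\langle x_2,z_2\rangle\,x_1\otimes z_1+\langle x_1,z_1\rangle\,x_2\otimes z_2-\langle x_2,z_1\rangle\,x_1\otimes z_2-\langle x_1,z_2\rangle\,x_2\otimes z_1 .$$
The polynomial kernels $(I+\Gamma_1+\dots+\Gamma_p)^m$ are all nonnegative. For $p=1$, normalizing the exponential gives
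$$G_t(x,z)=e^{-t(\|x\|^2+\|z\|^2)/2}\Big(I+\frac{e^{t\langle x,z\rangle}-1}{\langle x,z\rangle}\,x\otimes z\Big).$$
These nonnegative kernels satisfy $G_sG_t=G_{s+t}$ and $G_t(x,z)x=e^{-t\|x-z\|^2/2}x$. For $t>0$, the operators $G_t(x,x)$ and $G_t(z,z)$ commute only when $x$ and $z$ are parallel or orthogonal.

The frame may also be taken from a prescribed output covariance, whose eigenvalues are allowed to cross.

**Theorem 2** *(Prescribed output covariance) Let $\Sigma$ be a continuous map from a metric space $\mathcal X$ to the compact positive operators on $\mathcal Y$.*

*(i) There is a continuous flag kernel $K_\Sigma$ with $K_\Sigma(x,x)=\Sigma(x)$ for all $x$.*

*(ii) Suppose that $\mathcal X$ is compact and each $\Sigma(x)$ is injective. If $k$ is a continuous nonnegative scalar kernel whose reproducing kernel Hilbert space (RKHS) is dense in $\mathcal C(\mathcal X)$, then the RKHS of the flag kernel $kK_\Sigma$ is dense in $\mathcal C(\mathcal X,\mathcal Y)$.*

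**Proof:** (i) Let $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ be the eigenvalues of $\Sigma(x)$, padded with zeros, and put $\delta_j=\sigma_j-\sigma_{j+1}$. Take orthonormal eigenvectors as the frame, with $v_j(x)=0$ when $\sigma_j(x)=0$. Define
$$K_\Sigma(x,z)=\sum_{j\ge1}\sqrt{\delta_j(x)\delta_j(z)}\;\overline{D_j(x,z)}\,\Gamma_j(x,z).$$
This is a flag kernel. On the diagonal, its $j$-th term is $\delta_j(x)$ times the orthogonal projection onto $\mathcal F_j(x)$, so the sum is $\Sigma(x)$.

Changing the orthonormal basis of $\mathcal F_j(x)$ or $\mathcal F_j(z)$ multiplies $D_j$ and $\Gamma_j$ by the same number of modulus one. It therefore leaves $\overline{D_j}\Gamma_j$ unchanged. Where $\delta_j>0$, the subspace $\mathcal F_j$ locally has a continuous orthonormal basis, so the $j$-th term is continuous where $\delta_j(x)\delta_j(z)>0$. It is continuous elsewhere because its norm is at most $\sqrt{\delta_j(x)\delta_j(z)}$. The tail from index $N$ has norm at most $\sqrt{\sigma_N(x)\sigma_N(z)}$. Since the $\sigma_N$ are continuous and decrease to zero, $K_\Sigma$ is continuous.

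(ii) The RKHS of $kK_\Sigma$ contains $\varphi(\cdot)K_\Sigma(\cdot,z)u$ for every $\varphi$ in the RKHS of $k$. Its uniform closure therefore contains these functions for all $\varphi\in\mathcal C(\mathcal X)$. Let $F\in\mathcal C(\mathcal X,\mathcal Y)$ and $\varepsilon>0$. Each $\Sigma(z)$ has dense range, so there is $u_z$ with $\|K_\Sigma(x,z)u_z-F(x)\|<\varepsilon$ for $x$ near $z$. A finite partition of unity combines these local approximations into a global one. ∎

## 5. Structure of Power-nonnegative Kernels

A flag kernel satisfies $K(x,z)\mathcal F_j(x)\subset\mathcal F_j(x)$. We now show that this triangularity is necessary, and then that it determines the kernel.

### 5.1 Triangularity

The key estimate says that $K(z,x)$ cannot amplify a vector from the lower part of the spectrum of $K(x,x)$.

**Lemma 2** *Let $K$ be power-nonnegative, $t\ge0$, $\varepsilon>0$, and $\|K(z,x)-K(z,z)\|\le\varepsilon$. Then*
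$$\|K(z,x)^mv\|\le2(t+2\varepsilon)^m\|v\|\qquad\text{for all }v\perp\mathcal E_t(x)\text{ and }m\ge0 .$$

**Proof:** Let $\|v\|=1$, $w_m=K(z,x)^mv$ and $\rho=\limsup_m\|w_m\|^{1/m}$. Choose $\tau$ with
$$\tau\ge t+4\varepsilon\quad\text{and}\quad\tau>\rho+\varepsilon, \tag{3}$$
and put $q=(t+\tau)/2$. Let $h_m$ and $l_m$ be the norms of the components of $w_m$ in $\mathcal E_\tau(z)$ and $\mathcal E_\tau(z)^\perp$.

Apply (1) to the kernel $K^m$, taking for $u$ the second component of $w_m$. This gives $l_m\le(t\tau)^{m/2}\le q^m$, which also holds for $m=0$. Comparing $K(z,x)$ with $K(z,z)$ gives $h_{m+1}\ge\tau h_m-\varepsilon(h_m+l_m)$, and hence
$$h_m\le\frac{h_{m+1}+\varepsilon q^m}{\tau-\varepsilon}.$$
We iterate this inequality $N$ times. The remainder $h_{m+N}/(\tau-\varepsilon)^N$ tends to zero because $\tau-\varepsilon>\rho$. Since $\tau-\varepsilon-q\ge\varepsilon$, we obtain
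$$h_m\le\frac{\varepsilon q^m}{\tau-\varepsilon-q}\le q^m .$$
Thus $\|w_m\|\le2q^m$ and $\rho\le q$.

If $\rho\ge t+3\varepsilon$, then $\tau=\rho+2\varepsilon$ satisfies (3), and $\rho\le q$ becomes $\rho\le t+2\varepsilon$, a contradiction. So $\rho<t+3\varepsilon$. Then $\tau=t+4\varepsilon$ satisfies (3), and $q=t+2\varepsilon$. ∎

**Theorem 3** *(Triangularity of continuous kernels) Let $K$ be a continuous power-nonnegative kernel on a metric space, and let $t>0$ lie outside the spectrum of $K(x_0,x_0)$. For all $x,z$ in a neighborhood of $x_0$, the Riesz projection of $K(x,z)$ for the region $|\zeta|>t$ is the projection onto $\mathcal E_t(x)$ along $\mathcal E_t(z)^\perp$. In particular,*
$$K(x,z)\,\mathcal E_t(x)\subset\mathcal E_t(x).$$

**Proof:** There are $\delta\in(0,t)$ and a neighborhood $U$ of $x_0$ such that the spectrum of $K(x,z)$ misses the annulus $t-\delta\le|\zeta|\le t+\delta$ for $x,z\in U$. The Riesz projection $Q(x,z)$ is then continuous and satisfies $Q(x,z)^*=Q(z,x)$. Moreover, $Q(x,x)$ is the orthogonal projection onto $\mathcal E_t(x)=\mathcal E_{t-\delta}(x)$. Shrink $U$ so that $\|K(z,x)-K(z,z)\|\le\delta/2$ and $\|Q(x,z)-Q(x,x)\|<1$.

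Let $v\perp\mathcal E_t(x)$. Lemma 2, applied at level $t-\delta$, gives $\|K(z,x)^mv\|\le2t^m\|v\|$. On the range of $Q(z,x)$, the operator $K(z,x)$ has an inverse of spectral radius less than $1/t$. It follows that $Q(z,x)v=0$. Taking adjoints, the range of $Q(x,z)$ lies in $\mathcal E_t(x)$.

For $u\in\mathcal E_t(x)$, the vector $u-Q(x,z)u$ is therefore fixed by $Q(x,x)$ and annihilated by $Q(x,z)$. It vanishes because $\|Q(x,z)-Q(x,x)\|<1$. So the range of $Q(x,z)$ equals $\mathcal E_t(x)$. Its null space is the orthogonal complement of the range of $Q(z,x)$, which is $\mathcal E_t(z)^\perp$. ∎

For analytic kernels, neither the spectral gap nor the proximity of $x$ and $z$ is needed. The next result thus also covers operators with continuous spectrum, such as multiplication operators.

**Theorem 4** *(Triangularity of analytic kernels) Let $K$ be a real-analytic power-nonnegative kernel on a connected open subset $\mathcal X$ of a real Banach space. Then*
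$$K(x,z)\,\mathcal E_t(x)\subset\mathcal E_t(x)\qquad\text{for all }x,z\in\mathcal X\text{ and }t\ge0 .$$

**Proof:** See Appendix A. ∎

### 5.2 Classification

We fix an integer $r\ge1$ and make two assumptions on a nonnegative kernel $K$.

**Assumption 1** *$\mathcal X$ is a compact metric space, and $K$ is trace-class valued and continuous in trace norm.*

**Assumption 2** *For every $x$, the operator $K(x,x)$ is compact and its eigenvalues satisfy $\sigma_1(x)>\dots>\sigma_r(x)>\sigma_{r+1}(x)\ge0$, where $\sigma_{r+1}=0$ if $\dim\mathcal Y=r$.*

We take as frame any unit eigenvectors $e_1(x),\dots,e_r(x)$ for these eigenvalues. The *truncation* of $K$ is
$$K^{[r]}=\overline{D_r}\,K\,\Gamma_r .$$
It equals $|D_r|^2KQ_r$ wherever $D_r\neq0$. As in the proof of Theorem 2, $K^{[r]}$ is continuous and each $|D_j|^2$ is a weight.

If every $K(x,x)$ has rank $r$, then $K(x,z)$ vanishes on $\mathcal F_r(z)^\perp$ by (1), and so $K^{[r]}=|D_r|^2K$. If $\dim\mathcal Y=r$, then $K^{[r]}=K$. In these two cases the next theorem is a statement about $K$ itself.

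**Theorem 5** *(Classification) Under Assumptions 1 and 2, the following are equivalent:*

*(i) $gK^{[r]}$ is power-nonnegative for some weight $g$;*

*(ii) $K(x,z)\mathcal F_j(x)\subset\mathcal F_j(x)$ for all $j\le r$ and all $(x,z)$ in a neighborhood of the diagonal;*

*(iii) $gK^{[r]}$ is a flag kernel for the frame $e_1,\dots,e_r$, for some weight $g$.*

*All three hold if $K$ is power-nonnegative. If the inclusions in (ii) hold for all $x,z$, then the weight in (iii) can be chosen nonzero wherever $D_1\cdots D_r\ne0$.*

The main step is to pass from (ii) to (iii). Triangularity expresses $K^{[r]}$ through the $\Gamma_j$, with scalar coefficients that need not be nonnegative kernels. We show that these coefficients are differences of nonnegative kernels, and then correct them with the following lemma.

**Lemma 3** *Let $\mathcal X$ be a compact metric space and $\Omega$ an open neighborhood of its diagonal. Let*
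$$f(x,z)=\langle p(z),p(x)\rangle-\langle n(z),n(x)\rangle,$$
*where $p$ and $n$ are continuous maps into a Hilbert space, and suppose that $f(x,x)>0$ for all $x$. Then there is a continuous nonnegative scalar kernel $h$, positive on the diagonal and zero outside $\Omega$, such that $hf$ is nonnegative. If $\Omega=\mathcal X\times\mathcal X$, then $h$ can be chosen nowhere zero.*

**Proof:** See Appendix B. ∎

**Proof of Theorem 5:** Theorem 1 shows that (iii) implies (i). If $K$ is power-nonnegative, then (ii) follows from Theorem 3, with $t$ between $\sigma_{j+1}(x_0)$ and $\sigma_j(x_0)$.

*(i) implies (ii).* The operator $(gK^{[r]})(x,x)$ has the same leading $r$ eigenvalues and eigenvectors as $K(x,x)$, and no other nonzero eigenvalue. By Theorem 3, $(gK^{[r]})(x,z)$ preserves each $\mathcal F_j(x)$ near the diagonal. On $\mathcal F_r(x)$ this operator equals $g|D_r|^2K(x,z)$, and $g|D_r|^2\ne0$ near the diagonal.

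*(ii) implies (iii).* Let $\Omega$ be a symmetric open neighborhood of the diagonal on which the inclusions hold. We take $\Omega=\mathcal X\times\mathcal X$ if they hold everywhere. For all $x,z$, define
$$\ell_j(x,z)=\tfrac12\langle K(x,z)e_j(x),e_j(x)\rangle+\tfrac12\langle K(x,z)e_j(z),e_j(z)\rangle .$$
Put $f_j=\ell_j-\ell_{j+1}$ for $j<r$, and $f_r=\ell_r$. By Assumption 2, $f_j(x,x)>0$.

Let $(x,z)\in\Omega$ with $D_1\cdots D_r\ne0$. The operator $K(x,z)$ preserves $\mathcal F_j(x)$. It also preserves $\mathcal F_j(z)^\perp$, because its adjoint $K(z,x)$ preserves $\mathcal F_j(z)$. It therefore commutes with each $Q_j$, and with the rank-one projections $P_j=Q_j-Q_{j-1}$, where $Q_0=0$. Hence $K(x,z)P_j=\lambda_jP_j$ for some scalar $\lambda_j$.

This scalar gives the action of $K(x,z)$ on $\mathcal F_j(x)/\mathcal F_{j-1}(x)$, so $\lambda_j=\langle K(x,z)e_j(x),e_j(x)\rangle$. Since $P_j(x,z)^*=P_j(z,x)$, the same reasoning gives $\overline{\lambda_j}=\langle K(z,x)e_j(z),e_j(z)\rangle$. Thus $\lambda_j=\ell_j(x,z)$, and summation by parts yields $KQ_r=\sum_{j\le r}f_jQ_j$. Clearing denominators,
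$$\Big(\prod_{i<r}|D_i|^2\Big)K^{[r]}=\sum_{j=1}^rf_j\,\overline{D_j}\Big(\prod_{i\le r,\ i\ne j}|D_i|^2\Big)\Gamma_j . \tag{4}$$
Both sides vanish if some $D_i$ does, so (4) holds throughout $\Omega$.

Next, write $K(x,z)=K_x^*K_z$, where $K_xu=K(\cdot,x)u$ belongs to the RKHS of $K$. We have
$$\|K_x-K_z\|_{HS}^2=\operatorname{Tr}\big[K(x,x)-K(x,z)-K(z,x)+K(z,z)\big],$$
so $x\mapsto K_x$ is continuous in Hilbert–Schmidt norm. The projections $\pi_j(x)=e_j(x)\otimes e_j(x)$ are continuous by Assumption 2. The maps
$$p_j(x)=\tfrac12K_x\big(I+\pi_j(x)\big),\qquad n_j(x)=\tfrac12K_x\big(I-\pi_j(x)\big)$$
are therefore continuous, and expanding the inner products gives
$$\ell_j(x,z)=\langle p_j(z),p_j(x)\rangle_{HS}-\langle n_j(z),n_j(x)\rangle_{HS}.$$
Taking direct sums, each $f_j$ has the form required by Lemma 3.

Let $h_j$ be the kernel that the lemma provides for $f_j$, and put $h=h_1\cdots h_r$. Every $hf_j$ is nonnegative. Multiply (4) by $h(x,z)/\sqrt{h(x,x)h(z,z)}$. The resulting identity holds on all of $\mathcal X\times\mathcal X$, because $h$ vanishes outside $\Omega$. Its right side is a flag kernel. Its left side is $gK^{[r]}$, with the weight
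$$g(x,z)=\frac{h(x,z)}{\sqrt{h(x,x)h(z,z)}}\prod_{i<r}|D_i(x,z)|^2 .$$
If $\Omega=\mathcal X\times\mathcal X$, we choose each $h_j$ nowhere zero, which proves the last assertion. ∎

Combining Theorems 4 and 5, and absorbing $|D_r|^2$ into the weight, gives a global formula.

**Corollary 1** *Let $K$ be as in Theorem 4, and restrict it to a compact set on which Assumptions 1 and 2 hold. There are a flag kernel $L$ and a weight $g$ such that, whenever $D_1\cdots D_r\ne0$ at $(x,z)$, we have $g(x,z)\ne0$ and*
$$K(x,z)u=\frac{L(x,z)u}{g(x,z)}\qquad\text{for all }u\in\mathcal F_r(x).$$

**Remark 1** The weight cannot be dropped from (i) or from (iii). The kernel of Example 1 satisfies the inclusions in (ii) everywhere, but is not power-nonnegative. The kernel $\operatorname{diag}(2,e^{-(x-z)^2})$ on $[0,1]$ is power-nonnegative. It is not a flag kernel for its eigenvectors, since $2-e^{-(x-z)^2}$ is not a nonnegative kernel.

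### 5.3 Consequences for Kernel Building Rules

Nonseparable kernels are commonly obtained by adding separable ones, or by multiplying a scalar kernel on both sides by operators. In the analytic case, the basic forms of these two schemes are compatible with powers only when they are commutative.

**Corollary 2** *Let $\mathcal X$ be as in Theorem 4, and let $k,k_1,k_2$ be real-valued analytic nonnegative kernels, with $k\not\equiv0$ and $k_1,k_2$ linearly independent.*

*(i) For positive operators $T_1,T_2$, the kernel $k_1T_1+k_2T_2$ is power-nonnegative if and only if $T_1T_2=T_2T_1$.*

*(ii) For an analytic field $S$ of injective positive operators, the kernel $k(x,z)S(x)S(z)$ is power-nonnegative if and only if all the $S(x)$ commute.*

**Proof:** Sufficiency follows from the binomial formula in (i), and from $K^m=k^mS(x)^mS(z)^m$ in (ii).

For necessity in (i), note that $K(x,z)$ is self-adjoint. By Theorem 4 it commutes with $K(x,x)$. If $T_1T_2\ne T_2T_1$, this forces
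$$k_1(x,x)k_2(x,z)=k_2(x,x)k_1(x,z).$$
Near a point of the diagonal where $k_1>0$, the ratio $k_2/k_1$ is then independent of $z$. Being symmetric, it is constant. By analyticity $k_2$ is a multiple of $k_1$, a contradiction.

For necessity in (ii), let $k(x,z)\ne0$, so that $k(x,x)>0$. Let $E$ be an upper spectral projection of $S(x)$. Theorem 4 gives $S(x)(I-E)S(z)E=0$, and injectivity gives $(I-E)S(z)E=0$. Thus $S(z)$ commutes with every such $E$, and hence with $S(x)$. The pairs with $k(x,z)\ne0$ are dense, which completes the proof. ∎

For instance, take for $T_1$ the multiplication by a nonconstant positive continuous function on $[0,1]$, and for $T_2$ the integral operator with kernel $e^{-|s-t|}$. These are the two main building blocks of Kadri et al. (2016). They do not commute, so some power of $k_1T_1+k_2T_2$ fails to be nonnegative.

Theorem 1 requires both factors to share a frame. One might hope that a flag kernel could instead be multiplied by any nonnegative kernel that commutes with it pointwise. Our last result shows that this fails as soon as the principal components move.

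**Theorem 6** *(Scope of the rule (R)) Let $H$ be a continuous nonnegative kernel on a connected metric space, satisfying Assumption 2. Suppose that $HG$ is nonnegative for every nonnegative kernel $G$, continuous or not, that commutes pointwise with $H$. Then the lines spanned by $e_1(x),\dots,e_r(x)$ do not depend on $x$.*

**Proof:** See Appendix C. ∎

## 6. Conclusion

Pointwise commutation does not make the product of two operator-valued kernels nonnegative, but a shared flag representation does. Flag kernels provide polynomial and Gaussian constructions for functional responses whose principal components depend on the input. The triangularity behind these constructions is necessary, and for simple eigenvalues it leads back to flag kernels up to truncation and a scalar weight.

Two questions remain. Theorems 3 and 4 allow repeated eigenvalues, but we have not classified what can happen inside a repeated eigenspace. Also, the weight in Theorem 5 depends on $r$, and it would be useful to know when a single weight serves all truncation levels.

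## Appendix A. Proof of Theorem 4

Fix $x\in\mathcal X$, $t\ge0$ and a direction $d$. Put $A=K(x,x)$ and $\mathcal N=\mathcal E_t(x)^\perp$, and let $E$ be the orthogonal projection onto $\mathcal E_t(x)$. For small real $s$, write
$$T(s)=K(x+sd,x)=\sum_{k\ge0}s^kT_k,\qquad T_0=A.$$
The series extends $T$ holomorphically to a complex disc. Let $S_{m,k}$ be the coefficient of $s^k$ in $T(s)^m$, restricted to $\mathcal N$. We first bound these coefficients, and then show that every $T_k$ preserves $\mathcal N$.

*Growth of the coefficients.* Fix $\eta>0$. By continuity and Lemma 2, there are $\delta>0$ and $M\ge t+\eta$ such that $T$ is holomorphic near the disc $|s|\le\delta$ and
$$\|T(s)^m|_{\mathcal N}\|\le2(t+\eta)^m\quad(-\delta\le s\le\delta),\qquad \|T(s)\|\le M\quad(|s|\le\delta).$$
We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. If a function is holomorphic near a closed half-disc, and is bounded by $a$ on the diameter and by $b$ on the arc, then it is bounded at an interior point $s$ by $a^{\omega(s)}b^{1-\omega(s)}$. Here $\omega(s)$ is the harmonic measure of the diameter, and $\omega(s)\to1$ as $s\to0$.

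Apply this on both half-discs to $\langle T(s)^mv,u\rangle$, for unit vectors $v\in\mathcal N$ and $u\in\mathcal Y$. We obtain $\delta'>0$, independent of $m$, such that $\|T(s)^m|_{\mathcal N}\|\le2(t+2\eta)^m$ for all complex $|s|\le\delta'$. Cauchy's estimates then give
$$\|S_{m,k}\|\le2(\delta')^{-k}(t+2\eta)^m\qquad\text{for all }m,k. \tag{5}$$

*Induction on $k$.* The operator $T_0$ preserves $\mathcal N$. Suppose that $T_0,\dots,T_{k-1}$ do, and put $Z=ET_k|_{\mathcal N}$. The coefficient $S_{m,k}$ is the sum of the products $T_{i_1}\cdots T_{i_m}$ with $i_1+\dots+i_m=k$. All of them preserve $\mathcal N$, except possibly those of the form $A^aT_kA^b$. Since $E$ commutes with $A$, we have on $\mathcal N$
$$ES_{m,k}=\sum_{a+b=m-1}A^aZA^b,\qquad\text{hence}\qquad A^mZ=ES_{m+1,k}-ES_{m,k}A .$$
By (5), $\limsup_m\|A^mZ\|^{1/m}\le t+2\eta$ for every $\eta>0$. The spectral theorem then places the range of $Z$ in $\mathcal N$. This range also lies in $\mathcal N^\perp$, so $Z=0$.

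As $d$ was arbitrary, the Taylor series at $x$ of the analytic map $z\mapsto EK(z,x)|_{\mathcal N}$ is zero. Since $\mathcal X$ is connected, the map vanishes identically. Thus $K(z,x)$ preserves $\mathcal N$ for all $z$, and its adjoint $K(x,z)$ preserves $\mathcal E_t(x)$. ∎

## Appendix B. Proof of Lemma 3

Fix $x_0$ and put $\alpha(x)=\langle p(x),p(x_0)\rangle/\|p(x_0)\|$. Since $f(x_0,x_0)>0$, we have $\|n(x)\|<|\alpha(x)|$ on an open neighborhood $U$ of $x_0$. On $U\times U$, define
$$h_U(x,z)=\frac1{\alpha(z)\overline{\alpha(x)}-\langle n(z),n(x)\rangle}=\frac1{\alpha(z)\overline{\alpha(x)}}\sum_{k\ge0}\Big\langle\frac{n(z)}{\alpha(z)},\frac{n(x)}{\alpha(x)}\Big\rangle^k .$$
The series shows that $h_U$ is nonnegative. Moreover,
$$h_Uf-1=h_U\cdot\big(\langle p(z),p(x)\rangle-\alpha(z)\overline{\alpha(x)}\big)\succeq0,$$
because the last factor is the Gram kernel of the component of $p$ orthogonal to $p(x_0)$. Shrink $U$ so that $U\times U\subset\Omega$ and $\operatorname{Re}h_U>0$ on $U\times U$.

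Cover $\mathcal X$ by finitely many such sets $U_1,\dots,U_N$. Choose a continuous partition of unity $(\varphi_k)$ with $\operatorname{supp}\varphi_k\subset U_k$, and put
$$h_0(x,z)=N\sum_{k=1}^N\varphi_k(x)\varphi_k(z)\,h_{U_k}(x,z),$$
each term being extended by zero. This kernel is continuous, nonnegative, positive on the diagonal and zero outside $\Omega$, and $\operatorname{Re}h_0\ge0$. By the Cauchy–Schwarz inequality,
$$h_0f\succeq N\sum_k\varphi_k(x)\varphi_k(z)\succeq\Big(\sum_k\varphi_k(x)\Big)\Big(\sum_k\varphi_k(z)\Big)=1 .$$
This proves the first assertion with $h=h_0$.

For the second, choose $\varepsilon>0$ with $\varepsilon\max\|n\|^2<1$, and put
$$h=\frac{h_0+\varepsilon}{1-\varepsilon\langle n(z),n(x)\rangle}.$$
This kernel is continuous, nonnegative and nowhere zero. We have $(h_0+\varepsilon)f\succeq1-\varepsilon\langle n(z),n(x)\rangle$. Multiplying by the nonnegative kernel $(1-\varepsilon\langle n(z),n(x)\rangle)^{-1}$ gives $hf\succeq1$. ∎

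## Appendix C. Proof of Theorem 6

Taking $G=H,H^2,\dots$ in turn shows that $H$ is power-nonnegative. Let $j\le r$, and assume inductively that the lines spanned by $e_1,\dots,e_{j-1}$ are constant. Fix $x$, let $z\ne x$ be close to $x$, and write $B=H(x,z)$, $e=e_j(x)$ and $e'=e_j(z)$.

Apply Theorem 3 in the spectral gaps on both sides of $\sigma_j(x)$. Since $\mathcal F_{j-1}$ is constant, it shows that
$$P=\frac{e\otimes e'}{\langle e,e'\rangle}$$
is the Riesz projection of $B$ for an isolated eigenvalue $\lambda$. There is thus a bounded operator $R$, commuting with $B$, such that $(B-\lambda I)R=I-P$. Put
$$S=R-\langle Re',e\rangle\langle e,e'\rangle P .$$
Then $S$ commutes with $B$, and $\langle Se',e\rangle=0$, and $(B-\lambda I)S=I-P$.

For $\varepsilon,N>0$, define a kernel $G$ that vanishes outside $\{x,z\}^2$ by
$$G(x,z)=S,\qquad G(z,x)=S^*,\qquad G(w,w)=\varepsilon\,\pi_j(w)+N\big(I-\pi_j(w)\big)\quad(w=x,z),$$
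where $\pi_j(w)=e_j(w)\otimes e_j(w)$. This kernel commutes pointwise with $H$.

Write $u=ae+u_\perp$ and $u'=be'+u_\perp'$, with $u_\perp\perp e$ and $u_\perp'\perp e'$. Since $\langle Se',e\rangle=0$,
$$|\langle Su',u\rangle|\le\|S\|\big(|a|\,\|u_\perp'\|+|b|\,\|u_\perp\|+\|u_\perp\|\,\|u_\perp'\|\big).$$
Hence, for each $\varepsilon$, the kernel $G$ is nonnegative when $N$ is large enough. By hypothesis $HG$ is then nonnegative, and (1) gives
$$|\langle BSe',e\rangle|^2\le\varepsilon^2\sigma_j(x)\sigma_j(z).$$
Letting $\varepsilon\to0$, we find $\langle BSe',e\rangle=0$. Therefore
$$0=\langle(B-\lambda I)Se',e\rangle=\langle(I-P)e',e\rangle=\langle e',e\rangle-\frac1{\langle e,e'\rangle},$$
so $|\langle e,e'\rangle|=1$. The line spanned by $e_j$ is locally constant, and it is constant because the space is connected. ∎

## References

D. W. Catlin and J. P. D'Angelo. Positivity conditions for bihomogeneous polynomials. *Mathematical Research Letters*, 4, 1997.

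D. Choudhury. The Schur product theorem in the block case. *Proceedings of the American Mathematical Society*, 108, 1990.

F. Gesztesy and M. Pang. On (conditional) positive semidefiniteness in a matrix-valued context. *Studia Mathematica*, 236:143–192, 2017.

D. Guillot, A. Khare, and B. Rajaratnam. On fractional Hadamard powers of positive block matrices. arXiv:1404.6839, 2014.

M. Günther and L. Klotz. Schur's theorem for a block Hadamard product. *Linear Algebra and its Applications*, 437, 2012.

Y. Hashimoto, A. Hafid, M. Ikeda, and H. Kadri. Spectral truncation kernels: noncommutativity in $C^*$-algebraic kernel machines. arXiv:2405.17823, 2024.

H. Kadri, E. Duflos, P. Preux, S. Canu, A. Rakotomamonjy, and J. Audiffren. Operator-valued kernels for learning from functional response data. *Journal of Machine Learning Research*, 17, 2016. Numbering follows arXiv:1510.08231.

K. Kojin, H. Saigo, and M. Seto. Positive definite kernels, dagger categories and category algebras. arXiv:2612.01270, 2026.

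P.-O. Löwdin. Quantum theory of many-particle systems I. *Physical Review*, 97, 1955.

K.-H. Neeb and G. Ólafsson. KMS conditions, standard real subspaces and reflection positivity on the circle group. arXiv:1611.00080, 2016.

M. P. Olson. The selfadjoint operators of a von Neumann algebra form a conditionally complete lattice. *Proceedings of the American Mathematical Society*, 28, 1971.

D. G. Quillen. On the representation of Hermitian forms as sums of squares. *Inventiones Mathematicae*, 5, 1968.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

L. Wolf and A. Shashua. Learning over sets using kernel principal angles. *Journal of Machine Learning Research*, 4, 2003.
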